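\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}

\title{Quantum Boosting by Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
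Suppose a quantum algorithm learns a class $\Cc$ of $n$-bit Boolean functions in time $Q$, but beats random guessing only by $\gamma$. How much does it cost to make it accurate? Arunachalam and Maity bounded this cost by $\Ot(\sqrt{\VC(\Cc)}\,Q^{3/2}n^2/\gamma^{11})$, using a version of AdaBoost that tolerates the errors of amplitude estimation.

We give a short proof of their theorem, with the smaller bound $\Ot(nQ/\gamma^6)$. Our booster reweights a quantum example by rotating and measuring one extra qubit, and it stops once the weak learner no longer supplies a useful hypothesis. It never estimates a normalizing constant, and it uses neither amplitude estimation nor amplitude amplification. The analysis needs one potential inequality and the inequalities of Markov and Hoeffding. The standard VC bound enters only when the data is a classical training set.
\end{abstract}

\section{Introduction}

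A quantum learning algorithm may turn out to be only slightly better than a coin toss, because of its design or because of noise. In classical learning the remedy is \emph{boosting}: one runs the learner on several reweightings of the data and lets the resulting hypotheses vote. A quantum learner expects its data in superposition, so a booster has to prepare a new quantum state for every reweighting. Arunachalam and Maity~\cite{AM20} gave the first quantum speedup for this task, and faster boosters followed~\cite{IdW23,ACNW25}. All three rely on quantum estimates of a sum of weights, and their analyses have to absorb the errors in those estimates. This suggests a question.
\begin{quote}
Can the quantum boosting theorem be proved without any quantum estimation?
\end{quote}
We show that it can, by an argument of about two pages.

\subsection{Boosting}

Let $c:\{0,1\}^n\to\{-1,1\}$ be an unknown member of a concept class $\Cc$. A \emph{quantum example} for a distribution $\mu$ on $\{0,1\}^n$ is the state
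\[
\ket{\psi_\mu}=\sum_x\sqrt{\mu(x)}\,\ket{x,c(x)}.
\]
For every $\mu$, a \emph{$\gamma$-weak} learner turns copies of $\ket{\psi_\mu}$ into a hypothesis that agrees with $c$ with probability at least $1/2+\gamma$ under $\mu$. A \emph{strong} learner achieves agreement $2/3$.

The main theorem of~\cite{AM20} (Theorem~1.1 there, stated formally as Theorem~4.6) converts a $\gamma$-weak learner with running time $Q$ into a strong learner. For $\eta\in(0,1]$ it takes a training set of
\begin{equation}\label{eq:AMsample}
M=\Big\lceil \frac{d}{\gamma^2}\cdot\frac{\log(d/\gamma^2)}{\eta^2}\Big\rceil
\end{equation}
examples from an unknown distribution $\D$, where $d=\VC(\Cc)$. With probability $1-\delta$ it reaches training error at most $1/10$ and generalization error at most $1/10+\eta$, in time
\begin{equation}\label{eq:AMtime}
\Ot\Big(\frac{\sqrt{d}}{\eta}\cdot Q^{3/2}\cdot\frac{n^2}{\gamma^{11}}\cdot\polylog(1/\delta)\Big).
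\end{equation}
The sample size~\eqref{eq:AMsample} is understood up to a constant factor. It also presupposes that $d$ bounds the VC dimension of the weak hypotheses, which is how~\cite{IdW23,ACNW25} quote the result. Section~\ref{sec:general} explains why such a condition is needed for~\eqref{eq:AMsample}. Our time bound does not require it.

\subsection{Our results}

\begin{theorem}[Informal]\label{thm:informal}
Every $\gamma$-weak quantum PAC learner with running time $Q$ can be converted into a strong learner with running time
\[
\Ot\Big(\frac{(Q+\gamma^{-2})(n+\gamma^{-2})}{\gamma^2}\Big)\le\Ot\Big(\frac{nQ}{\gamma^6}\Big).
\]
The strong learner can work from a training set, accessed as in~\cite{AM20}, or directly from quantum examples for $\D$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It gives the error, confidence and sample guarantees above, and its running time is within~\eqref{eq:AMtime} in every parameter. The output is an unweighted majority vote.

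\subsection{Proof sketch}

\subsubsection{Why is no quantum estimation needed?}

A booster may use the sum of its weights in three ways: to choose a step size, to normalize the next distribution, and to decide when to stop. We avoid the first by giving every hypothesis one vote. Measurement takes care of the second. If all weights lie in $[0,1]$, we can accept each $x$ coherently with probability equal to its weight, and an accepted copy of $\ket{\psi_\mu}$ is \emph{exactly} a quantum example for the reweighted distribution.

For the third, we give every misclassified point weight $1$. As long as the current vote has error above $\eps$, copies are then accepted with probability above $\eps$, so the weak learner can be supplied cheaply and will probably return something useful. Repeated failure to get a useful hypothesis is therefore evidence that the error is at most $\eps$, and we can stop without finding out why the attempts failed.

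\subsubsection{Quantum boosting algorithm}

In each round we make a few attempts to filter enough examples and run the weak learner on them. We test the resulting hypotheses on fresh classical examples. If one passes, it joins the vote, and otherwise we stop. A potential function shows that only $O(1/\gamma^2)$ hypotheses can pass when $\eps$ is constant. Some test of this kind is needed anyway to handle a weak learner that fails with probability $1/3$, so the stopping rule adds no further step.

\paragraph{Related works.}
The closest work, and the simplest earlier proof we know, is that of Izdebski and de Wolf~\cite{IdW23}, who quantize Servedio's SmoothBoost~\cite{Ser03}. The use of equal votes and bounded weights for this problem is theirs, as is the observation that state preparation does not need the normalizing constant. Their proof imports Servedio's convergence theorem, prepares examples by amplitude amplification, and estimates the total weight by quantum approximate counting. Abbas, Chen, Nguyen and de Wolf~\cite{ACNW25} reach training error $\eps$ in time $\Ot(Q/(\sqrt\eps\gamma^4))$, not counting factors of $n$. They use a regret bound for approximate Bregman projections, which they compute by amplitude estimation. Our proof needs none of these tools. We do not improve on the running time of~\cite{ACNW25}, and our dependence on $\eps$ is worse.

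The pieces we do use are old. Boosting by filtering is due to Schapire~\cite{Sch90} and Freund~\cite{Fre95}. Our weight function comes from Impagliazzo's hard-core lemma~\cite{Imp95}, which Klivans and Servedio~\cite{KS03} recognized as a booster, and Lemma~\ref{lem:potential} is a form of his progress bound. Similar potentials, and the idea of stopping when the filter rejects too often, appear in~\cite{DW00,BS07}. Repeating and testing is the usual way to raise a learner's confidence~\cite{HKLW91}. Rotating and measuring a qubit is the basic step of quantum rejection sampling~\cite{ORR13}, and filtering was combined with specific quantum weak learners for DNF in~\cite{BJ99,JTY02}. Our contribution is to arrange these pieces into a complete elementary proof of the theorem of~\cite{AM20}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and quotes two textbook facts. Section~\ref{sec:classical} proves the potential bound. Section~\ref{sec:quantum} presents the booster and proves the main theorem.

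\section{Preliminaries}\label{sec:prelim}

\subsection{Learning definitions}

Concepts and hypotheses are functions $\{0,1\}^n\to\{-1,1\}$, and $\sign(0)=1$. For a target concept $c$, write $\err_\mu(h)=\Pr_{x\sim\mu}[h(x)\ne c(x)]$. We assume $0<\gamma\le1/2$ and $\VC(\Cc)\ge1$. The notation $\Ot$ hides polylogarithmic factors, including those in the sample size $M$.

\begin{definition}[Weak learner]
A quantum algorithm $\A$ is a \emph{$\gamma$-weak quantum PAC learner} for $\Cc$ with time $Q$ if, for every $c\in\Cc$ and every distribution $\nu$, it takes $\ket{\psi_\nu}^{\otimes Q}$, runs for at most $Q$ steps, and outputs the name of a hypothesis $h$ that with probability at least $2/3$ satisfies $\err_\nu(h)\le1/2-\gamma$. The last condition is equivalent to $\E_{x\sim\nu}[c(x)h(x)]\ge2\gamma$.
\end{definition}

We identify a training set $S=((x_i,c(x_i)))_{i=1}^M$ with its empirical distribution. Thus $\err_S$ is the \emph{training error} and $\err_\D$ is the \emph{generalization error}.

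Our cost model is that of~\cite{AM20}. Time counts elementary gates, including controlled one-qubit rotations, and queries $\ket{x,b}\mapsto\ket{x,b\cdot h(x)}$ to hypotheses returned by $\A$. A training set is accessed through copies of $\ket{\psi_S}$, which is the uniform superposition over $S$ when the $x_i$ are distinct. Each copy costs $\Ot(n)$, whether it is supplied or prepared from a quantum RAM.

\subsection{Required claims}

\begin{theorem}[Hoeffding~\cite{Hoe63}]\label{thm:hoeffding}
The average of $\ell$ independent copies of a $[-1,1]$-valued random variable differs from its expectation by more than $\tau$ with probability at most $2e^{-\ell\tau^2/2}$.
\end{theorem}

The next result is used only in Section~\ref{sec:general}. For a class $\G$ of hypotheses, let $\Pi_\G(M)$ be the largest number of labelings that $\G$ induces on $M$ points. The VC dimension $\VC(\G)$ is the largest $M$ with $\Pi_\G(M)=2^M$.

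\begin{theorem}[Vapnik--Chervonenkis, Sauer; see {\cite[Chapter~2]{SF12}}]\label{thm:vc}
If $S$ consists of $M$ independent examples from $\D$, then for every $\tau>0$,
\[
\Pr_S\big[\exists H\in\G:\ \err_\D(H)>\err_S(H)+\tau\big]\le8\,\Pi_\G(M)\,e^{-M\tau^2/32}.
\]
If $\VC(\G)\le d$ and $1\le d\le M$, then $\Pi_\G(M)\le(eM/d)^d$.
\end{theorem}

\section{Classically bounding the number of rounds}\label{sec:classical}

Fix a target $c$, a distribution $\mu$ and an integer $K\ge2$. For an integer $m$, let
\[
w(m)=\begin{cases}1&\text{if }m\le0,\\ 1-m/K&\text{if }0<m<K,\\ 0&\text{if }m\ge K.\end{cases}
\]
Given a sum $F$ of hypotheses, define the \emph{weight} of a point $x$ and the \emph{gain} of a hypothesis $h$ by
\[
w_F(x)=w\big(c(x)F(x)\big),\qquad g_F(h)=\E_{x\sim\mu}\big[w_F(x)\,c(x)h(x)\big].
\]

\begin{lemma}\label{lem:potential}
Let $F_0=0$ and $F_t=F_{t-1}+h_t$. If $g_{F_{t-1}}(h_t)\ge2/K$ for $t=1,\dots,r$, then $r<K^2$.
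\end{lemma}

\begin{proof}
Let $\Phi(m)=\sum_{j\ge m}w(j)$. Then $\Phi(m+1)=\Phi(m)-w(m)$, and $\Phi(m-1)=\Phi(m)+w(m-1)\le\Phi(m)+w(m)+1/K$. So for both $s=1$ and $s=-1$,
\[
\Phi(m+s)\le\Phi(m)-s\,w(m)+1/K.
\]
Put $m=c(x)F_{t-1}(x)$ and $s=c(x)h_t(x)$, and average over $x\sim\mu$:
\[
\E[\Phi(cF_t)]\le\E[\Phi(cF_{t-1})]-g_{F_{t-1}}(h_t)+1/K\le\E[\Phi(cF_{t-1})]-1/K.
\]
Since $\Phi\ge0$ and $\Phi(0)=(K+1)/2<K$, we get $r/K<K$.
\end{proof}

\section{Quantum boosting}\label{sec:quantum}

\subsection{Reducing the training error}

We work with an arbitrary distribution $\mu$. The training error is the case $\mu=S$.

\begin{theorem}\label{thm:boost}
Let $\A$ be a $\gamma$-weak quantum PAC learner for $\Cc$ with time $Q$. Let $\eps,\delta\in(0,1/2]$ and $T=\lceil2/(\eps\gamma)\rceil^2$. For every $c\in\Cc$ and every $\mu$, Algorithm~\ref{alg:boost} outputs a majority vote $H$ of at most $T$ hypotheses of $\A$, and $\err_\mu(H)\le\eps$ with probability at least $1-\delta$. If a copy of $\ket{\psi_\mu}$ costs $P\ge n$, the running time is
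\[
\Ot\big(T\,(Q/\eps+T)(P+T)\cdot\polylog(1/\delta)\big).
\]
\end{theorem}

\subsubsection{The algorithm}

To \emph{filter} a copy of $\ket{\psi_\mu}$ by $F$, append a qubit, apply
\begin{equation}\label{eq:filter}
\ket{x,y}\ket0\ \longmapsto\ \ket{x,y}\Big(\sqrt{1-w(yF(x))}\,\ket0+\sqrt{w(yF(x))}\,\ket1\Big),
\end{equation}
and measure that qubit. The copy \emph{survives} if the outcome is $1$. The map reads the label $y$ from the example, so it needs no other access to $c$.

\begin{algorithm}[H]
\caption{Quantum boosting by filtering}\label{alg:boost}
\textbf{Input:} The weak learner $\A$, copies of $\ket{\psi_\mu}$, and $\eps,\delta$.

\textbf{Initialize:} $F=0$, \ $K=\lceil2/(\eps\gamma)\rceil$, \ $T=K^2$, \ $N=\lceil4Q/\eps\rceil$, \ $k=\lceil\log_2(2T/\delta)\rceil$.

\textbf{Repeat} the following round at most $T$ times.
\begin{enumerate}
\item Make $k$ attempts. In each, filter $N$ fresh copies by $F$. If at least $Q$ survive, run $\A$ on the first $Q$ survivors and call its output a \emph{candidate}.
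\item Measure $4kT$ fresh copies in the computational basis. For each candidate $h$, let $\widehat g(h)$ be the average of $w(yF(x))\,y\,h(x)$ over the outcomes $(x,y)$.
\item If some candidate has $\widehat g(h)\ge3/K$, add one such $h$ to $F$. Otherwise leave the loop.
\end{enumerate}
\textbf{Output:} $H=\sign(F)$.
\end{algorithm}

\subsubsection{Proof of correctness}

\begin{claim}\label{claim:attempt}
If $\err_\mu(\sign F)>\eps$, then with probability at least $1/2$ an attempt yields a candidate $h$ with $g_F(h)\ge4/K$.
\end{claim}

\begin{proof}
Let $p=\E_\mu[w_F]$. A misclassified point has $c(x)F(x)\le0$ and hence weight $1$, so $p>\eps$. After~\eqref{eq:filter}, the component of the state with last qubit $1$ is
\[
\sum_x\sqrt{\mu(x)w_F(x)}\,\ket{x,c(x)}=\sqrt p\,\ket{\psi_\nu},\qquad\text{where }\nu(x)=\frac{\mu(x)w_F(x)}{p}.
\]
So the copies survive independently with probability $p$, and each survivor is in the state $\ket{\psi_\nu}$. The expected number of copies needed for $Q$ survivors is $Q/p\le N/4$. By Markov's inequality, $N$ copies suffice with probability at least $3/4$. Conditioned on this, $\A$ receives $\ket{\psi_\nu}^{\otimes Q}$, and with probability at least $2/3$ it returns an $h$ with
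\[
g_F(h)=p\cdot\E_{x\sim\nu}[c(x)h(x)]\ge2\eps\gamma\ge4/K.
\]
Finally, $\frac34\cdot\frac23=\frac12$.
\end{proof}

Call a round \emph{bad} if, for the value of $F$ at its start,
\begin{itemize}
\item[(a)] $\err_\mu(\sign F)>\eps$ but no candidate has $g_F(h)\ge4/K$, or
\item[(b)] some candidate has $|\widehat g(h)-g_F(h)|>1/K$.
\end{itemize}
Condition on the earlier rounds. The attempts are independent, so (a) has probability at most $2^{-k}$ by Claim~\ref{claim:attempt}. The $4kK^2$ examples in step~2 are independent of the at most $k$ candidates, so (b) has probability at most $2ke^{-2k}\le2^{-k}$ by Theorem~\ref{thm:hoeffding}. Hence the probability that some round is bad is at most $2T\cdot2^{-k}\le\delta$.

Suppose no round is bad. Then every hypothesis added to $F$ has gain at least $2/K$. By Lemma~\ref{lem:potential} there are fewer than $T$ additions, so some round leaves the loop in step~3. In that round every candidate has $\widehat g(h)<3/K$, and hence $g_F(h)<4/K$. Since (a) did not occur, $\err_\mu(H)\le\eps$.

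\subsubsection{Complexity of the algorithm}

To implement~\eqref{eq:filter}, compute the integer $m=yF(x)\in[-T,T]$ in a work register, apply one controlled rotation for each possible value of $m$, and uncompute $m$. This takes $\Ot(T)$ gates and queries. Each copy measured in step~2 needs $\Ot(T+k)$ operations to evaluate $F$ and update the candidates' averages. The algorithm uses at most $kT(N+4T)$ copies and calls $\A$ at most $kT$ times. Its running time is therefore
\[
\Ot\big(kT(N+4T)(P+T+k)+kTQ\big).
\]
Substituting $N$ and $k$ completes the proof of Theorem~\ref{thm:boost}.\hfill$\square$

\subsection{Reducing generalization error}\label{sec:general}

\begin{theorem}[Main theorem]\label{thm:main}
There is a universal constant $a$ for which the following holds. Let $\A$ be a $\gamma$-weak quantum PAC learner for $\Cc$ with time $Q$. Let $c\in\Cc$, let $\D$ be any distribution, and let $\delta\in(0,1/2]$. Run Algorithm~\ref{alg:boost} with $\eps=1/20$.
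\begin{enumerate}
\item[(i)] On quantum examples for $\D$, it achieves $\err_\D(H)\le1/20$ with probability at least $1-\delta$.
\item[(ii)] On any training set $S$, it achieves $\err_S(H)\le1/20$ with probability at least $1-\delta$.
\item[(iii)] Suppose the hypotheses of $\A$ lie in a class $\Hc$ with $\VC(\Hc)\le d$, where $d\ge1$, and $S$ consists of $M\ge a\,(d/\gamma^2)\log(d/\gamma^2)$ independent examples from $\D$. Then, except with probability $e^{-M/a}$ over $S$, every output $H$ with $\err_S(H)\le1/20$ has $\err_\D(H)\le1/10$.
\end{enumerate}
In each case the running time is
\begin{equation}\label{eq:time}
\Ot\Big(\frac{(Q+\gamma^{-2})(n+\gamma^{-2})}{\gamma^2}\cdot\polylog(1/\delta)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Parts (i) and (ii) and the running time are Theorem~\ref{thm:boost} with $\mu=\D$ or $\mu=S$, with $P=\Ot(n)$ and $T=\lceil40/\gamma\rceil^2$.

For (iii), every output lies in $\G=\{\sign(h_1+\dots+h_r):0\le r\le T,\ h_i\in\Hc\}$. The labels of such a vote on $M$ points are determined by those of its members, so $\Pi_\G(M)\le(T+1)(eM/d)^{dT}$. Put $u=M/d$ and note that $8(T+1)\le e^T$. By Theorem~\ref{thm:vc} with $\tau=1/20$, the exceptional probability is at most
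\[
8(T+1)(eu)^{dT}e^{-M/12800}\le\exp\Big(d\Big(T(2+\ln u)-\frac{u}{12800}\Big)\Big).
\]
We have $T=O(\gamma^{-2})$ and $u\ge a\gamma^{-2}\log(\gamma^{-2})$. Hence $T(2+\ln u)\le u/25600$ if $a\ge25600$ is a large enough constant, and the probability is at most $e^{-M/a}$.
\end{proof}

\paragraph{Recovering the theorem of Arunachalam and Maity.}
The time~\eqref{eq:time} is at most $\Ot(nQ\gamma^{-6}\polylog(1/\delta))$, which is within~\eqref{eq:AMtime} for all $d\ge1$ and $\eta\le1$. The errors $1/20$ and $1/10$ are below the required $1/10$ and $1/10+\eta$. As in~\cite{AM20}, $\delta$ bounds the failure probability over the randomness of the algorithm. The sample size~\eqref{eq:AMsample} satisfies (iii) as written when $\eta\le a^{-1/2}$, and after multiplication by $a$ otherwise.

No assumption on the weak hypotheses is needed to obtain a strong learner in this time. Part (i) makes none. In part (iii) one can always take $d=Q+1$, because $\A$ writes at most $Q$ bits and so has fewer than $2^{Q+1}$ possible outputs. This choice affects~\eqref{eq:time} only through $\log M$, which proves Theorem~\ref{thm:informal}.

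\medskip
The next two remarks are not part of the proof.

\paragraph{Why the sample size depends on the weak hypotheses.}
For an unrestricted $\A$, no sample size depending only on $\VC(\Cc)$, $\gamma$ and $\eta$ makes a vote generalize. Fix $M$, and let $\Cc$ consist of the two constant functions. Let $\A$ measure $12(M+1)$ examples, seeing a set $X$ of points with common label $b$. If $|X|>M$, it outputs the constant $b$. Otherwise it outputs the function equal to $b$ on $X$ and to $-b$ elsewhere. While the points seen have total probability below $3/4$, each example is new with probability above $1/4$. By Markov's inequality, $\A$ is therefore a $\frac14$-weak learner. Yet when it is trained on distributions supported on $M$ fixed points, all its hypotheses are wrong outside those points, and so is any positively weighted vote of them.

\paragraph{Doing without quantum RAM.}
From a classical list $S$ one can prepare $\ket{\psi_S}$ with $\Ot(nM)$ ordinary gates. Prepare the amplitudes on a register that indexes the distinct examples, write each example controlled on its index, and erase each index controlled on its example. Take $d\le Q+1$ and $M=\Ot(d/\gamma^2)$ as in (iii). For constant $\delta$, Theorem~\ref{thm:boost} then gives time $\Ot(ndQ/\gamma^6)\le\Ot(n\sqrt d\,Q^{3/2}/\gamma^6)$. So the bound~\eqref{eq:AMtime}, for this $d$, holds with no quantum access to the data at all.

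\paragraph{Open questions.}
Can an equally short argument reach the $1/\sqrt\eps$ dependence of~\cite{ACNW25}? Also, a factor $1/\gamma^2$ in~\eqref{eq:time} comes from evaluating the entire vote on every copy. Can that cost be avoided?

\end{document}
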